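\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}{Lemma}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{algo}{Algorithm}
\newcommand{\norm}[1]{\lVert#1\rVert}
\newcommand{\ip}[2]{\langle#1,#2\rangle}
\newcommand{\tO}{\widetilde O}
\newcommand{\CC}{\mathbb C}
\newcommand{\EE}{\mathbb E}

\begin{document}

\title{Approximating Hamiltonian dynamics without sampling access,\\ with optimal dependence on the precision}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The dynamics of a row-sparse Hamiltonian of small Frobenius norm can be simulated classically, in time polynomial in the inverse error, if its rows can be sampled according to their norms. We show that the sampling assumption can be dropped, that any fixed Schatten norm can replace the Frobenius norm, and that the cost of precision is subpolynomial. Let $H$ have at most $s\ge3$ non-zero entries per row, and let $T\ge\max(1,t\norm H_p)$ for a fixed $p\ge2$. We give a deterministic algorithm that computes an entry of $e^{iHt}$ to error $\epsilon$ in time $s^{O(1)}T^p\exp\sqrt{p\ln(s-1)\ln(1/\epsilon)}$, up to logarithmic factors. The power of $T$ and the constant in the exponential are both optimal, even for randomized algorithms with sampling access. For the Frobenius norm we also determine the number of rows that must be read to output the evolved state, up to logarithmic factors and jointly in $s$, $T$ and $\epsilon$.
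\end{abstract}

\section{Introduction}

Quantum computers simulate sparse Hamiltonians efficiently, and classical computers are not expected to do so in general. It is therefore useful to know which additional properties of a Hamiltonian make its dynamics classically tractable. Rudi, Wossnig, Ciliberto, Rocchetto, Pontil and Severini~\cite{RWC} identified one such property. Using the Nystr\"om method, they showed that a small Frobenius norm suffices when the rows of the Hamiltonian can be sampled with probability proportional to their squared norms. As they point out, this is a strong requirement for a matrix of exponential size. Later quantum-inspired algorithms~\cite{CGL,BT} also rely on it, and they too have a cost polynomial in the inverse error.

In this paper we study the problem of~\cite{RWC} without the sampling requirement. We give faster algorithms for a larger class of Hamiltonians, together with matching lower bounds.

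\subsection{Results}

Let $H$ be a Hamiltonian on $n$ qubits and $\psi$ a unit vector. The input model of~\cite{RWC} has three conditions.
\begin{enumerate}
\item $H$ is \emph{row-computable}: each row has at most $s$ non-zero entries, and a \emph{row query} returns their positions and values.
\item $\psi$ is given as a list of at most $q$ non-zero entries.
\item $H$ is \emph{row-searchable}: one can compute the sum of the squared norms of all rows whose indices share a given binary prefix.
\end{enumerate}
Under these conditions the main theorem of~\cite{RWC} approximates an amplitude of $e^{iHt}\psi$, with error $\epsilon$ and failure probability $\delta$, in time
\[
O\Big(sq+t^9\norm H_F^4\norm H^7\epsilon^{-4}\big(n+\log\tfrac1\delta\big)^2\Big).
\]
Our algorithms use only the first two conditions. Throughout, $s\ge3$ and $\norm\cdot_p$ is the Schatten norm, so that $\norm H_2=\norm H_F$.

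\begin{theorem}[Main result, informal]\label{th:informal}
Fix $p\ge2$ and let $T\ge\max(1,t\norm H_p)$ be given. Under conditions 1 and 2, a deterministic algorithm computes any amplitude of $e^{iHt}\psi$ to error $\epsilon$ in time
\[
\tO\Big(\big(s^2qT+s^{(p+3)/2}T^p\big)\,e^{\sqrt{p\ln(s-1)\ln(1/\epsilon)}}\Big).
\]
With $2p$ in place of $p$ under the square root, it outputs the whole state to Euclidean error $\epsilon$.
\end{theorem}

\begin{corollary}[Informal]
Suppose that $s$, $q$ and $t\norm H_p$ are polynomial in $n$ for some fixed $p$. Then $e^{iHt}\psi$ can be computed to inverse polynomial error in deterministic polynomial time, and to error $2^{-n}$ in time $2^{O(\sqrt{n\log n})}$. For constant $s$, polynomial time suffices for error $n^{-\log n}$.
\end{corollary}

The exponential factor in Theorem~\ref{th:informal} cannot be avoided. In particular, a cost polylogarithmic in $1/\epsilon$ is impossible already for $s=3$ and constant $T$.

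\begin{theorem}[Optimality, informal]\label{th:informal-lower}
Let $\psi$ be a basis state. The following hold with or without condition 3.
\begin{enumerate}
\item[(a)] If $s=\epsilon^{-o(1)}$, the deterministic and randomized complexities of computing one amplitude are both $\big(T^pe^{\sqrt{p\ln(s-1)\ln(1/\epsilon)}}\big)^{1+o(1)}$.
\item[(b)] For the whole state, Theorem~\ref{th:informal} is optimal up to $s^{O(1)}$ and logarithmic factors.
\item[(c)] For $p=2$, the randomized and quantum row-query complexities of outputting a classical description of the state are both
$\widetilde\Theta\big(T^2\min_{k\ge1}(s-1)^{(k-1)/2}\epsilon^{-2/k}\big)$.
\end{enumerate}
\end{theorem}

The algorithm has two steps. The first grows nested sets of basis states around the support of $\psi$, in such a way that each set is weakly coupled to its complement. To leave the last set the state must cross every boundary, so the truncation error is at most the product of the couplings. The norm bound limits the size of the sets, and optimizing their number gives the square root in the exponent.

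The second step exponentiates the truncated matrix. A polynomial expansion would cost an extra factor $t\norm H$. We avoid it by splitting the exponential into frequency bands. A band at frequency $\omega$ needs about $\omega$ iterations, but it can be evaluated on a submatrix that is about $\omega$ times smaller, apart from a neighbourhood of the initial support.

\subsection{Applications and outlook}

The freedom to choose $p$ enlarges the class of tractable Hamiltonians. It covers, for polynomial times, every row-computable $H$ whose $j$-th largest eigenvalue in modulus is at most $\mathrm{poly}(n)j^{-a}$ for some fixed $a>0$. For $a<1/2$ the Frobenius norm of such a matrix can be exponentially large.

When the Hamiltonian is a density matrix, as in sample-based simulation~\cite{LMR}, an amplitude can be computed from $\tO\big((q+s^{3/2}t)e^{\sqrt{\ln(s-1)\ln(1/\epsilon)}}\big)$ rows, with no access to marginals of the diagonal.

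We leave open the optimal power of $s$ in the running time, and whether the term proportional to $qT$ is necessary. Our running times count exact arithmetic operations, and we do not analyze rounding errors.

\subsection{Related work}

\subsubsection{Simulation with sampling access}

The table compares running times for Euclidean error $\epsilon$ and $q=1$. Here $T=t\norm H_F$ and $\tau=t\norm H\ge1$, and logarithmic factors are omitted. The first line uses the matrix-free operation count in Section 5 of~\cite{RWC}, which for small $s$ is better than the bound quoted above.
\begin{center}
\begin{tabular}{lll}
\hline
&Access&Time\\\hline
Rudi et al.~\cite{RWC}&sparse rows and sampling&$sT^2\tau^5\epsilon^{-2}$\\
Chia et al.~\cite{CGL}&entries and sampling&$T^6\tau^{10}\epsilon^{-6}$\\
Bakshi and Tang~\cite{BT}&entries and sampling&$T^4\tau^7\epsilon^{-2}$\\
Theorem~\ref{th:random}, randomized&sparse rows&$sT^2\epsilon^{-2}$\\
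Theorem~\ref{th:main}, deterministic&sparse rows&$s^{5/2}T^2e^{2\sqrt{\ln(s-1)\ln(1/\epsilon)}}$\\\hline
\end{tabular}
\end{center}
The algorithms of~\cite{CGL,BT} also handle dense matrices, which we do not address. For dense matrices, Chakrabarti, Herman, Kim and Ozgul~\cite{CHKO} showed that the fourth power of the Frobenius norm is necessary, up to a logarithm, to sample from the evolved state. Mande and Shao~\cite{MaS} had earlier obtained quadratic lower bounds in that model. Isogai, Murao and Yamasaki~\cite{IMY} reduce a different matrix function problem to a small principal block, which they find by sampling.

\subsubsection{Sparse and local methods for matrix exponentials}

A polynomial of degree $d$ in a row-computable matrix can be applied to a basis state in time $s^{O(d)}$; see~\cite{GL}. For $e^{iHt}$ this is exponential in $t\norm H$, and for fixed $s$ and $t\norm H$ it gives $\exp O(\log(1/\epsilon)/\log\log(1/\epsilon))$. Montanaro and Shao~\cite{MoS} proved exponential classical lower bounds for functions of general sparse matrices, by embedding Forrelation in a clock Hamiltonian. We use the same kind of embedding in one parameter regime. Gleich and Kloster~\cite{GK} gave local algorithms for columns of the exponential of a stochastic matrix.

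Several of our ingredients have precedents. Growing a truncated state space is the basis of finite state projection~\cite{MK}, and leakage bounds across successive subspaces are used in~\cite{TAM}. The squaring of the error for bilinear forms is familiar from Gauss quadrature~\cite{GM}. Our resolvent estimate is of Combes--Thomas type~\cite{CT}. Our linear solver applies recursive Chebyshev preconditioning~\cite{ST} to a chain of regularized matrices, as used in~\cite{KLM}. The randomized step combines the estimator of~\cite{VdN} with stochastic time stepping in the spirit of~\cite{LW,Cam}. The reduction of a layered tree to a path is as in~\cite{CCD}.

\subsection{Organization}

Section~\ref{sec:prelim} fixes notation, and Section~\ref{sec:shells} constructs the truncation. Sections~\ref{sec:det} and~\ref{sec:random} give the deterministic and randomized algorithms. Section~\ref{sec:lower} proves the lower bounds, and Section~\ref{sec:density} treats density matrices.

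\section{Preliminaries}\label{sec:prelim}

We write $\norm\cdot$ for the Euclidean and spectral norms, and $X_{i,:}$ and $X_{:,j}$ for rows and columns. We set
\[
A=tH,\qquad b=s-1\ge2,\qquad L=\ln(sqT/\epsilon),
\]
where $0<\epsilon\le1/2$ and $T\ge\max(1,\norm A_p)$ is known. Implicit constants may depend on $p$, and $\tO$ and $\widetilde\Omega$ hide powers of $L$. Operations on scalars and indices have unit cost, and a row query costs $O(s)$.

The \emph{state problem} asks for the list of non-zero entries of a vector $\widehat\psi$ with $\norm{\widehat\psi-e^{iA}\psi}\le\epsilon$. The \emph{amplitude problem} asks for $\ip\phi{e^{iA}\psi}$ to error $\epsilon$, for a given basis state $\phi$.

The graph of a Hermitian matrix joins two indices when the corresponding entry is non-zero. We write $\mathcal N(S)$ for $S$ together with its neighbours. In the graph of $A$, a ball of radius $r$ has at most $1+s(b^r-1)/(b-1)\le3b^r$ vertices.

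For $\eta>0$ and an integer $k\ge1$, let $\Gamma_{p,k}(\eta)=b^{(k-1)/2}\eta^{-p/k}$. For $\eta<1$, let
\[
\Gamma_p(\eta)=\min_{k\ge1}\Gamma_{p,k}(\eta),\qquad E_p(\eta)=e^{\sqrt{2p\ln b\,\ln(1/\eta)}},\qquad k_*=\sqrt{2p\ln(1/\eta)/\ln b}.
\]
Then $b^{k_*}=\eta^{-2p/k_*}=E_p(\eta)$. The inequality of arithmetic and geometric means, and the choice $k=\lceil k_*\rceil$, give
\begin{equation}\label{eq:GammaE}
b^{-1/2}E_p(\eta)\le\Gamma_p(\eta)\le E_p(\eta).
\end{equation}

\begin{lemma}\label{lem:rows}
(i) If the columns of $X$ have at most $s$ non-zero entries and its rows have norm at most $r$, then $\norm X\le\sqrt s\,r$. (ii) If $X$ is Hermitian and $p\ge2$, then $\sum_i\norm{X_{i,:}}^p\le\norm X_p^p$.
\end{lemma}
\begin{proof}
For (i), sum $|(Xv)_i|^2\le r^2\sum_{j:X_{ij}\ne0}|v_j|^2$ over $i$. For (ii), Jensen's inequality gives $((X^2)_{ii})^{p/2}\le(|X|^p)_{ii}$.
\end{proof}

\section{From row-computability to a small subspace}\label{sec:shells}

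In this section we find a small principal submatrix of $A$ that reproduces the dynamics of $\psi$.

\begin{definition}[Shells]
Let $S_1\subseteq\dots\subseteq S_k$ be sets of indices. Let $P_j$ be the coordinate projection onto $S_j$, and put $Q_j=I-P_j$ and $Q_0=I$. The sets are \emph{shells} for a Hermitian matrix $A$, with \emph{couplings} $\alpha_1,\dots,\alpha_k$, if $\mathcal N(S_{j-1})\subseteq S_j$ for $j\ge2$ and $\norm{Q_jAP_j}\le\alpha_j$ for all $j$.
\end{definition}

The first requirement implies $Q_jA=Q_jAQ_{j-1}$. The following procedure queries a row only when its index enters the current set.

\begin{algo}[Construction of the shells]\label{alg:shells}
The input is a set $S_0$, an integer $k\ge1$ and $\eta>0$. Put $S=S_0$ and
\begin{equation}\label{eq:alpha}
\alpha_j=\eta^{1/k}\,b^{(k+1-2j)/(2p)}.
\end{equation}
For $j=1,\dots,k$:
\begin{enumerate}
\item If $j\ge2$, replace $S$ by $\mathcal N(S)$.
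\item While some $v\notin S$ has $\sum_{u\in S}|A_{uv}|^2>\alpha_j^2/s$, add $v$ to $S$.
\item Set $S_j=S$.
\end{enumerate}
\end{algo}

\begin{lemma}\label{lem:size}
Let $p\ge1$ and $\sum_i\norm{A_{i,:}}^p\le T^p$. Algorithm~\ref{alg:shells} returns shells with couplings~\eqref{eq:alpha}, whose product is $\eta$, and
\begin{equation}\label{eq:size}
|S_k|\le3|S_0|b^{k-1}+3k\,s^{p/2}T^p\,\Gamma_{p,k}(\eta).
\end{equation}
It uses $|S_k|$ row queries and time $O(ks|S_k|\log(s|S_k|))$.
\end{lemma}
\begin{proof}
When step 2 ends, every row of $Q_jAP_j$ has norm at most $\alpha_j/\sqrt s$. Lemma~\ref{lem:rows}(i) then gives $\norm{Q_jAP_j}\le\alpha_j$. The exponents of $b$ in~\eqref{eq:alpha} sum to zero, so the product of the couplings is $\eta$.

An index added in step 2 of round $j$ has row norm greater than $\alpha_j/\sqrt s$, so there are at most $(\sqrt s\,T/\alpha_j)^p$ such indices. The set $S_k$ is covered by the balls of radius $k-j$ around them, for $1\le j\le k$, and the balls of radius $k-1$ around $S_0$. Since $\alpha_j^{-p}b^{k-j}=\Gamma_{p,k}(\eta)$, we obtain~\eqref{eq:size}.

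The non-zero sums in step 2 are kept in a balanced search tree. Each queried row changes at most $s$ of them, and they are scanned once whenever $j$ changes.
\end{proof}

\begin{lemma}\label{lem:leak}
Let $S_1,\dots,S_k$ be shells for $A$ whose couplings have product $\eta$. Put $B=P_kAP_k$ and $C=Q_kAP_k$. For unit vectors $\psi,\phi$ supported in $S_1$ and all real $u$,
\[
\norm{Ce^{iuB}\psi}\le\frac{\eta|u|^{k-1}}{(k-1)!},\qquad
\norm{(e^{iuA}-e^{iuB})\psi}\le\frac{\eta|u|^k}{k!},\qquad
|\ip\phi{(e^{iA}-e^{iB})\psi}|\le\eta^2.
\]
\end{lemma}
\begin{proof}
Replacing $A$ by $-A$ if needed, take $u\ge0$. Let $y(u)=e^{iuB}\psi$. For $1\le j<k$ we have $Q_jy(0)=0$ and
\[
(Q_jy)'=iQ_jBQ_j\,(Q_jy)+iP_kQ_jAP_j\,Q_{j-1}y .
\]
The matrix $Q_jBQ_j$ is Hermitian, so $\norm{Q_jy(u)}\le\alpha_j\int_0^u\norm{Q_{j-1}y(v)}\,dv$. By induction, $\norm{Q_{k-1}y(u)}\le\alpha_1\cdots\alpha_{k-1}u^{k-1}/(k-1)!$. The first bound follows from $C=CQ_{k-1}$.

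Since $(A-B)P_k=C$, Duhamel's formula reads
\begin{equation}\label{eq:duhamel}
(e^{iuA}-e^{iuB})\psi=i\int_0^ue^{i(u-v)A}Ce^{ivB}\psi\,dv,
\end{equation}
which gives the second bound. Applied to $\phi$, that bound gives $\norm{Q_ke^{-i(1-v)A}\phi}\le\eta$ for $0\le v\le1$, because the evolution under $B$ stays in $S_k$. For the third bound, take the inner product of~\eqref{eq:duhamel} at $u=1$ with $\phi$ and use $C=Q_kC$.
\end{proof}

\section{Algorithm for row-computable Hermitian matrices}\label{sec:det}

We describe the algorithm and state its guarantee before turning to the analysis. For the state problem, let $\eta=\epsilon$ and let $S_0$ be the support of $\psi$. For the amplitude problem, let $\eta=\sqrt\epsilon$ and add the support of $\phi$ to $S_0$.

We start from a rational approximation of the exponential. For $x\in[-T,T]$,
\[
e^{ix}=\frac1{2\pi i}\oint\frac{e^{iz}}{z-x}\,dz,
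\]
where the contour is the rectangle with corners $\pm2T\pm i$. Divide its sides into $O(T)$ segments with lengths in $[1/2,1]$. Within distance $1/2$ of each segment the integrand is analytic and bounded by an absolute constant. For such a function the $r$-point Clenshaw--Curtis rule, which has positive weights, has error $O(2^{-r})$~\cite[Theorem 19.3]{Tre}. Taking $r=O(L)$ on each segment gives nodes $z_\nu$ and coefficients $c_\nu$ with
\begin{equation}\label{eq:quad}
\Big|e^{ix}-\sum_\nu\frac{c_\nu}{z_\nu-x}\Big|\le\frac\epsilon4\qquad(|x|\le T),
\end{equation}
and the $|c_\nu|$ belonging to any one segment sum to at most $1$.

Let $f_\infty$ be the part of this sum that comes from the vertical sides. For each power of two $\omega\in[1,3T]$, let $f_\omega$ be the part that comes from the horizontal nodes with $\omega\le|z_\nu|<2\omega$, and call the set of these nodes $\mathcal Z_\omega$. Summing over segments, we find an absolute constant $\kappa_0$ such that
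\begin{equation}\label{eq:weights}
\sum_{\nu\in\mathcal Z_\omega}|c_\nu|=O(\omega),\qquad
\sup_{x\in\mathbb R}\sum_{\nu\in\mathcal Z_\omega}\frac{|c_\nu|}{|z_\nu-x|^2}\le\kappa_0 .
\end{equation}

\begin{algo}[Deterministic simulation]\label{alg:main}
Fix $k\ge2$ and put $\theta=c_0\eta/L$, where $c_0$ is a small absolute constant.
\begin{enumerate}
\item Run Algorithm~\ref{alg:shells} on $(S_0,k,\theta)$. Store the principal submatrix $B$ of $A$ on $S_k$.
\item For each $\omega$, define $\alpha_j$ by~\eqref{eq:alpha} with $\theta\omega^{k-1}$ in place of $\eta$. Let $F_j$ be the set of indices of the rows of $B$ with norm greater than $\alpha_j/\sqrt s$. In the graph of $B$, put $R_1=S_0\cup F_1$ and $R_j=\mathcal N(R_{j-1})\cup F_j$. Let $R^\omega=R_k$, and let $B_\omega$ be the compression of $B$ to $R^\omega$.
\item Evaluate $f_\infty(B)\psi+\sum_\omega f_\omega(B_\omega)\psi$ to error $\epsilon/4$. Return this vector, or its inner product with $\phi$.
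\end{enumerate}
\end{algo}

The next result is the formal version of Theorem~\ref{th:informal}.

\begin{theorem}[Simulation of row-computable Hermitian matrices]\label{th:main}
Let $p\ge2$ and $2\le k=O(L)$. Algorithm~\ref{alg:main} solves the state problem ($\eta=\epsilon$) or the amplitude problem ($\eta=\sqrt\epsilon$) with $\tO(qb^{k-1}+s^{p/2}T^p\Gamma_{p,k}(\eta))$ row queries, in time
\begin{equation}\label{eq:time}
\tO\big(sqT\,b^{k-1}+s^{1+p/2}T^p\,b^{(k-1)/2}\eta^{-p/k}\big).
\end{equation}
For $k=\lceil k_*\rceil+1$ the time is $\tO\big((s^2qT+s^{(p+3)/2}T^p)E_p(\eta)\big)$.
\end{theorem}

The proof uses three lemmas. Lemma~\ref{lem:band} bounds the error made in step 2. Lemma~\ref{lem:solver} gives a fast linear solver, which Lemma~\ref{lem:cayley} uses to carry out step 3.

\begin{lemma}\label{lem:band}
For unit vectors $\psi,\phi$ supported in $S_0$,
\[
\norm{(f_\omega(B)-f_\omega(B_\omega))\psi}\le\kappa_0\theta,\qquad
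|\ip\phi{(f_\omega(B)-f_\omega(B_\omega))\psi}|\le\kappa_0\theta^2 .
\]
\end{lemma}
\begin{proof}
In this proof $P_j$ and $Q_j$ refer to the sets $R_j$, and $C=Q_kBP_k$. We have $Q_jB=Q_jBQ_{j-1}$, and $\norm{Q_jB}\le\alpha_j$ by Lemma~\ref{lem:rows}(i). Let $|\mathrm{Im}\,z|=1$ and $|z|\ge\omega$, and put $G(z)=(z-B)^{-1}$ and $G_\omega(z)=(z-B_\omega)^{-1}$.

The vector $y=G_\omega(z)\psi$ is supported in $R_k$ and satisfies $zy=\psi+P_kBy$. Applying $Q_j$ gives $\omega\norm{Q_jy}\le\alpha_j\norm{Q_{j-1}y}$. Therefore
\[
\norm{Cy}\le\alpha_k\norm{Q_{k-1}y}\le\alpha_1\cdots\alpha_k\,\omega^{1-k}\norm y=\theta\norm y .
\]
The resolvent identity gives $(G(z)-G_\omega(z))\psi=G(z)Cy$. So for every unit vector $\chi$,
\begin{equation}\label{eq:one-sided}
|\ip\chi{(G(z)-G_\omega(z))\psi}|=|\ip{G(\bar z)\chi}{Cy}|\le\theta\,\norm{G(\bar z)\chi}\,\norm{G_\omega(z)\psi}.
\end{equation}
For $\chi=\phi$ we also have $G(\bar z)\phi=G_\omega(\bar z)\phi+G(\bar z)CG_\omega(\bar z)\phi$. The first term is orthogonal to the range of $C$, and $\norm{G(\bar z)}\le1$. Hence
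\begin{equation}\label{eq:two-sided}
|\ip\phi{(G(z)-G_\omega(z))\psi}|\le\theta^2\,\norm{G_\omega(\bar z)\phi}\,\norm{G_\omega(z)\psi}.
\end{equation}
By~\eqref{eq:weights} and the spectral theorem, $\sum_{\nu\in\mathcal Z_\omega}|c_\nu|\,\norm{(z_\nu-X)^{-1}v}^2\le\kappa_0$ for every Hermitian $X$ and unit vector $v$. The same holds with $\bar z_\nu$. Summing~\eqref{eq:one-sided} and~\eqref{eq:two-sided} with weights $|c_\nu|$ and applying the Cauchy--Schwarz inequality proves both claims.
\end{proof}

\begin{lemma}\label{lem:solver}
Let $X$ be a stored $m\times m$ Hermitian matrix with at most $s$ non-zero entries per row. For any $v$ and $0<\delta<1$, the vector $(X\pm i)^{-1}v$ can be computed deterministically to error $\delta\norm v$ in time $O\big((sm+s^{1+p/2}\norm X_p^p)\log(2/\delta)\big)$.
\end{lemma}
\begin{proof}
Let $X_0=X$. For $j\ge1$, let $X_j$ keep the rows of $X$ of norm greater than $8^j/\sqrt s$ and be zero elsewhere. By Lemma~\ref{lem:rows}(ii), $X_j$ has at most $s^{1+p/2}\norm X_p^p\,64^{-j}$ non-zero entries for $j\ge1$. Put $K_j=X_j^*X_j+64^jI$. Lemma~\ref{lem:rows}(i), applied to $X_j-X_{j+1}$, gives $0\preceq X_j^*X_j-X_{j+1}^*X_{j+1}\preceq64^{j+1}I$. Thus
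\[
\tfrac1{64}K_{j+1}\preceq K_j\preceq2K_{j+1}.
\]
Let $U_0$ be the set of all indices, and for $j\ge1$ let $U_j$ index the non-zero columns of $X_j$. These sets decrease with $j$. We construct Hermitian operators $W_j$ that preserve $\CC^{U_j}$, equal $64^{-j}I$ on its orthogonal complement, and satisfy
\[
\tfrac12K_j^{-1}\preceq W_j\preceq\tfrac32K_j^{-1}.
\]
At the first $j\ge1$ with $X_j=0$, take $W_j=64^{-j}I$. Given $W_{j+1}$, the spectrum of $W_{j+1}K_j$ lies in $[1/128,3]$. The scaled Chebyshev polynomial of degree $20$ provides a real polynomial $g$ of degree $19$ with $|1-xg(x)|\le2e^{-40/\sqrt{384}}<1/2$ on this interval. Setting $W_j=g(W_{j+1}K_j)W_{j+1}$ on $\CC^{U_j}$ gives the required properties.

Applying $W_j$ on $\CC^{U_j}$ takes $20$ applications of $W_{j+1}$ on $\CC^{U_{j+1}}$. The remaining work is $O(sm)$ for $j=0$, and is proportional to the number of non-zero entries of $X_j$ for $j\ge1$. Since $20<64$, applying $W_0$ costs $O(sm+s^{1+p/2}\norm X_p^p)$. This also bounds the cost of forming each $X_j$ from its predecessor.

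Starting from $y=0$, the iteration $y\leftarrow y+W_0(v-K_0y)$ at least halves $\norm{K_0^{1/2}(y-K_0^{-1}v)}$, which is initially at most $\norm v$. As $K_0=X^2+I$, this quantity equals $\norm{(X\mp i)y-(X\pm i)^{-1}v}$. We return $(X\mp i)y$.
\end{proof}

\begin{lemma}\label{lem:cayley}
The vector $f_\omega(B_\omega)\psi$ can be computed to error $c_0\epsilon/L$ in time $\tO(s\omega|R^\omega|+s^{1+p/2}T^p)$.
\end{lemma}
\begin{proof}
Let $\zeta(x)=(x-i\omega)/(x+i\omega)$, which has modulus one for real $x$. For a node $z$ of $\mathcal Z_\omega$ with $\mathrm{Im}\,z=-1$, put $\lambda=(z+i\omega)/(z-i\omega)$. Then $\omega\le|z-i\omega|\le3\omega$, and direct calculation gives
\[
|\lambda|^2=1-\frac{4\omega}{|z-i\omega|^2}\le1-\frac4{9\omega},\qquad
\frac1{z-x}=\frac{1-\zeta(x)}{z-i\omega}\sum_{l\ge0}\lambda^l\zeta(x)^l .
\]
For $\mathrm{Im}\,z=1$, the complex conjugate identity gives a series in $\zeta^{-1}$. By~\eqref{eq:weights}, truncating all these series after $K$ terms changes $f_\omega$ by $O(\omega e^{-2K/(9\omega)})$, uniformly on $\mathbb R$. So $K=O(\omega L)$ suffices. The resulting Laurent polynomial in $\zeta$ has coefficients of size $O(1)$. They can be computed in time $\tO(\omega^2)\le\tO(T^p)$.

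On $\CC^{R^\omega}$, the operators $\zeta(B_\omega)^{\pm1}=I\mp2i(B_\omega/\omega\pm i)^{-1}$ are unitary. Errors made in computing their successive powers on $\psi$ are therefore not amplified, and it suffices to apply Lemma~\ref{lem:solver} with $\delta$ a small multiple of $\epsilon/(LK^2)$. Compression does not increase Schatten norms, so each of the $O(K)$ calls costs $\tO(s|R^\omega|+s^{1+p/2}(T/\omega)^p)$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{th:main}]
There are $O(L)$ values of $\omega$. By Lemmas~\ref{lem:leak} and~\ref{lem:band}, steps 1 and 2 introduce error $O(L\theta)$ in the state and $O(L\theta^2)$ in the amplitude. For small $c_0$, the relevant error is at most $\epsilon/2$. The quadrature~\eqref{eq:quad} and step 3 each contribute at most $\epsilon/4$. This proves correctness.

Only step 1 makes queries, and Lemmas~\ref{lem:rows}(ii) and~\ref{lem:size} bound their number. Steps 1 and 2 take time $\tO(s|S_k|)$. So does the evaluation of $f_\infty(B)\psi$ by Neumann series, since $f_\infty$ has $O(L)$ poles, all of modulus at least $2\norm B$.

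The covering argument of Lemma~\ref{lem:size} applies unchanged to the sets $R_j$. It gives
\[
\omega|R^\omega|\le3\omega(q+1)b^{k-1}+3k\,s^{p/2}T^p\,\Gamma_{p,k}(\theta)\,\omega^{1-p(k-1)/k}.
\]
The last power of $\omega$ is at most $1$ because $p,k\ge2$. Also $\omega\le3T$ and $\Gamma_{p,k}(\theta)=\tO(\Gamma_{p,k}(\eta))$. Summing Lemma~\ref{lem:cayley} over $\omega$ proves~\eqref{eq:time}. Finally, $k=\lceil k_*\rceil+1$ gives $b^{k-1}\le bE_p(\eta)$ and $\Gamma_{p,k}(\eta)\le\sqrt b\,E_p(\eta)$.
\end{proof}

\section{Query-optimal algorithm for the Frobenius norm}\label{sec:random}

In this section $p=2$. We save a factor $s$ in the number of queries by replacing the last shell with a random correction.

For a stored vector $y\ne0$, draw $j$ with probability $|y_j|^2/\norm y^2$ and set $\xi(y)=A_{:,j}\norm y^2/\bar y_j$. Put $\xi(0)=0$. Computing $\xi(y)$ takes one row query and no sampling access to $A$, and
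\begin{equation}\label{eq:xi}
\EE\,\xi(y)=Ay,\qquad\EE\norm{\xi(y)}^2\le T^2\norm y^2 .
\end{equation}
Given fixed vectors $g_0,\dots,g_M$, we iterate, with fresh randomness at each step,
\begin{equation}\label{eq:euler}
y_0=g_0,\qquad y_{l+1}=y_l+\frac iM\xi(y_l)+g_{l+1}.
\end{equation}

Choose $k\ge1$ and put $\Gamma=\Gamma_{2,k}(\epsilon)$, $\eta=\epsilon\sqrt\Gamma$ and $M=\lceil100T^2\Gamma\rceil$. If $k=1$, the algorithm takes $g_0=\psi$ and all other $g_l$ zero, and returns $y_M$. If $k\ge2$, it runs Algorithm~\ref{alg:shells} on $(\mathrm{supp}\,\psi,k-1,\eta)$. The rows read determine the matrices $B$ and $C$ of Lemma~\ref{lem:leak}. The algorithm takes
\[
g_0=0,\qquad g_l=i\int_{(l-1)/M}^{l/M}Ce^{ivB}\psi\,dv,
\]
and returns $e^{iB}\psi+y_M$.

\begin{theorem}[Randomized simulation]\label{th:random}
This algorithm solves the state problem with probability at least $2/3$. If $k$ minimizes $\Gamma_{2,k}(\epsilon)$, it makes $O((q+LT^2)\Gamma_2(\epsilon))$ row queries. If $k=1$, it runs in time $\tO(q+sT^2/\epsilon^2)$.
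\end{theorem}

For $k\ge2$ we claim only the query bound. The proof rests on the following estimate.

\begin{lemma}\label{lem:euler}
If $M\ge T^2$ and $\sum_l\norm{g_l}\le\eta$, then $\EE\norm{y_M-\sum_le^{i(1-l/M)A}g_l}^2\le9\eta^2T^2/M$.
\end{lemma}
\begin{proof}
Since $\mathrm{Re}\ip y{iAy}=0$, \eqref{eq:xi} gives $\EE\norm{y+\frac iM\xi(y)}^2\le(1+T^2/M^2)\norm y^2$. As $(1+T^2/M^2)^M\le e$, Minkowski's inequality yields $\EE\norm{y_l}^2\le e\eta^2$ for all $l\le M$.

Put $F=I+iA/M$. For $l\le M$ we have $\norm{F^l}\le\sqrt e$. Also $\norm{F-e^{iA/M}}\le T^2/(2M^2)$, so telescoping gives $\norm{F^l-e^{ilA/M}}\le T^2/M\le T/\sqrt M$. Unrolling~\eqref{eq:euler},
\[
y_M=\sum_{l=0}^MF^{M-l}g_l+\frac iM\sum_{l=0}^{M-1}F^{M-1-l}\big(\xi(y_l)-Ay_l\big).
\]
The first term is within $\eta T/\sqrt M$ of $\sum_le^{i(1-l/M)A}g_l$. The second is a sum of martingale differences, with second moment at most $e^2\eta^2T^2/M$. The claim follows from $1+e^2<9$.
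\end{proof}

\begin{proof}[Proof of Theorem~\ref{th:random}]
We have $\sum_l\norm{g_l}\le\eta$. For $k=1$ this holds because $\eta=1$, and for $k\ge2$ it follows from Lemma~\ref{lem:leak}. In the latter case, \eqref{eq:duhamel} shows that $\sum_le^{i(1-l/M)A}g_l$ is within $\eta T/M$ of $(e^{iA}-e^{iB})\psi$. In both cases the root mean square error of the output is at most $4\eta T/\sqrt M\le0.4\,\epsilon$. Markov's inequality gives the success probability.

For $k=1$, store $y_l$ in a balanced tree with partial sums of squared moduli. Each of the $M$ steps then costs $\tO(s)$ time and one query.

Suppose that a minimizing $k$ is at least $2$. From $\Gamma\le\epsilon^{-2}$ we get $k=O(L)$. From $\Gamma\le\Gamma_{2,k-1}(\epsilon)$ we get $b^{(k-1)/2}\le\epsilon^{-2/k}$, and so $b^{k-1}\le\Gamma$. Substitution gives $\Gamma_{2,k-1}(\eta)=\Gamma/b$. By Lemma~\ref{lem:size}, the shells cost $O((q+kT^2)\Gamma)$ queries. The iteration costs $M$ more.
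\end{proof}

\section{Lower bounds for row-searchable Hermitian matrices}\label{sec:lower}

In our hard instances only the signs of some entries are unknown. Row-searchability, and any other sampling access based on moduli of entries, therefore gives no information. The dimension is taken large enough to contain the instances, which are padded with zeros. Together with Theorems~\ref{th:main} and~\ref{th:random} and~\eqref{eq:GammaE}, the next result proves Theorem~\ref{th:informal-lower}.

\begin{theorem}[Lower bounds]\label{th:lower}
Fix $p\ge2$, and let $s\ge3$, $T\ge16$ and $\epsilon\le1/10$. Consider algorithms that succeed with probability $2/3$ whenever $\psi$ is a basis state, $A$ has at most $s$ non-zero entries per row, and $\norm A_p\le T$. Allow them to know every $|A_{ij}|$ in advance.
\begin{enumerate}
\item[(a)] The state problem requires $\widetilde\Omega(T^p\Gamma_p(\epsilon))$ row queries, classical or quantum.
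\item[(b)] As $\ln s/\ln(1/\epsilon)\to0$, uniformly in $T$, the amplitude problem requires $(T^pE_p(\sqrt\epsilon))^{1-o(1)}$ randomized row queries. If also $\ln T/\ln(1/\epsilon)\to0$, the same bound holds for quantum queries.
\end{enumerate}
\end{theorem}

The main instances are weighted trees. A strongly coupled top part spreads the state over about $T^p$ vertices. Below it the tree branches as fast as sparsity permits, with couplings that decrease so as to respect the norm bound.

Let $d\ge1$ be the largest integer with $11d^22^{d/p}\le T$. Then $T^p/O(\log^{2p}T)\le2^d\le T^p$. Take integers $k\ge1$ and $1\le c\le b$, and put $\ell=k+1$ and $D=d+\ell$. The tree has layers $V_0,\dots,V_D$ of sizes
\[
n_j=2^j\quad(0\le j\le d),\qquad n_{d+1+j}=2^dc\,b^j\quad(0\le j\le k).
\]
Each vertex of $V_{j-1}$ has $n_j/n_{j-1}\le b$ children. It is joined to them with weight $\beta_j\sqrt{n_{j-1}/n_j}$, where
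\[
\beta_j=8d\quad(j\le d),\qquad\beta_j=\ell^{-1}(2^d/n_{j-1})^{1/p}\quad(j>d).
\]
Let $A_0$ be the weighted adjacency matrix. The edges between $V_{j-1}$ and $V_j$ form $n_{j-1}$ disjoint stars, each with non-zero eigenvalues $\pm\beta_j$. Hence
\begin{equation}\label{eq:treenorm}
\norm{A_0}_p\le\sum_{j=1}^D(2n_{j-1})^{1/p}\beta_j\le(8d^2+2)2^{d/p}\le T-1 .
\end{equation}
Let $\chi_j$ be the uniform unit vector on $V_j$. The span of the $\chi_j$ is invariant under $A_0$, which acts on it as the tridiagonal matrix $J$ with zero diagonal and off-diagonal entries $\beta_1,\dots,\beta_D$. Define
\[
a(u)=\ip{\chi_D}{e^{iuA_0}\chi_0},\qquad h(u)=\int_0^ua(u-v)a(v)\,dv,\qquad
\Pi=\prod_{j>d}\beta_j=\ell^{-\ell}\big(c\,b^{(k-1)/2}\big)^{-k/p}.
\]
Finally, let $\gamma=C_1\ell\ln(\ell+d)$. The absolute constant $C_1$ is chosen so large that $\gamma\ge3$ and $(\gamma+8d)^{\ell+1}\le e^{\gamma/8}$.

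\begin{lemma}\label{lem:chain}
We have $\Pi e^{-\gamma}\le\max_{[0,1]}|a|\le\Pi$ and $\max_{[0,1]}|h|\ge\Pi^2e^{-\gamma}$.
\end{lemma}
\begin{proof}
The sets $\{0,\dots,d+j-1\}$, for $1\le j\le\ell$, are shells for $J$ with couplings $\beta_{d+j}$. Lemma~\ref{lem:leak} gives $|a(u)|\le\Pi u^\ell/\ell!$ for $u\ge0$, and so $|h(u)|\le\Pi^2u^{2\ell+1}/(2\ell+1)!$. This proves the upper bound. It also gives $|a(u)|\le\Pi e^u$ and $|h(u)|\le\Pi^2e^u$.

The Laplace transform $\widehat a=\int_0^\infty e^{-\gamma u}a(u)\,du$ is a corner entry of $(\gamma-iJ)^{-1}$. By Cramer's rule, $|\widehat a|=\beta_1\cdots\beta_D/\Delta_D$, where
\[
\Delta_{-1}=1,\qquad\Delta_0=\gamma,\qquad\Delta_j=\gamma\Delta_{j-1}+\beta_j^2\Delta_{j-2}.
\]
Put $\beta_0=8d$. The $\beta_j$ are non-increasing, so $\beta_j^2\le\beta_j(\gamma+\beta_{j-1})$. Induction then gives $\Delta_j\le\prod_{l=0}^j(\gamma+\beta_l)$. Consequently
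\[
|\widehat a|\ge\frac1{\gamma+8d}\Big(1+\frac\gamma{8d}\Big)^{-d}\frac\Pi{(\gamma+1)^\ell}\ge\Pi e^{-\gamma/4}.
\]
The Laplace transform of $h$ is $\widehat a^2$. The range $u\ge1$ contributes at most $\Pi e^{1-\gamma}$ to the first transform and at most $\Pi^2e^{1-\gamma}$ to the second. Both lower bounds now follow from $e^{-\gamma/2}-e^{1-\gamma}\ge e^{-\gamma}$.
\end{proof}

\begin{lemma}\label{lem:choice}
There is $\Lambda_0=L^{O(1)}$ with the following property. If $\epsilon\le\eta<1$, $\Lambda\ge1$ and $Y=\Gamma_p(\eta)/(\Lambda\Lambda_0)^p\ge1$, then $k$ and $c$ can be chosen so that
\[
c\,b^{k-1}\ge Y/2,\qquad\Pi e^{-\gamma}\ge10\,\eta\,\Lambda^k .
\]
\end{lemma}
\begin{proof}
Take $k=1+\lfloor\log_bY\rfloor$ and $c=\lfloor Y/b^{k-1}\rfloor$. Then $Y/2\le cb^{k-1}\le\Gamma_{p,k}(\eta)/(\Lambda\Lambda_0)^p$. The formula for $\Pi$ gives $\Pi\ge\ell^{-\ell}\eta(\Lambda\Lambda_0)^k$. For any $\Lambda_0\ge1$ we have $Y\le\epsilon^{-p}$, so $k$ and $d$ are $O(L)$. Thus $10\,\ell^\ell e^\gamma\le\Lambda_0^k$ when $\Lambda_0$ is a large enough constant power of $L$.
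\end{proof}

We also use three known results.
\begin{itemize}
\item \emph{Perfect transfer}~\cite{CDE}. The tridiagonal matrix $J'$ on $\{0,\dots,D\}$ with zero diagonal and off-diagonal entries $\frac\pi2\sqrt{j(D+1-j)}$ has norm $\pi D/2$ and satisfies $e^{iJ'}|0\rangle=i^D|D\rangle$.
\item \emph{The polynomial method}~\cite{BBC}. After $\mu$ quantum queries to $z\in\{\pm1\}^m$, all amplitudes are polynomials of degree at most $\mu$ in $z$. Computing the parity of $z$ with bounded error takes at least $m/2$ queries.
\item \emph{Forrelation}~\cite[Corollary 1.4]{BS}. Fix $r\ge2$. Let $\mathsf H$ be the normalized $N'\times N'$ Hadamard transform, with $N'$ a power of two, and let $Z_1,\dots,Z_r$ be diagonal sign matrices. Put $\Phi=\langle0|\mathsf HZ_1\mathsf H\cdots Z_r\mathsf H|0\rangle$. Distinguishing $\Phi\ge2^{-5r}$ from $|\Phi|\le2^{-5r-1}$ with error $1/3$ takes $\Omega_r((N'/\log N')^{1-1/r})$ randomized queries to the signs.
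\end{itemize}
In every instance below a row depends on at most two signs, so a row query can be simulated with $O(1)$ sign queries.

\begin{proof}[Proof of Theorem~\ref{th:lower}(a)]
Let $Y=\Gamma_p(\epsilon)/\Lambda_0^p$. If $Y\ge1$, apply Lemma~\ref{lem:choice} with $\eta=\epsilon$ and $\Lambda=1$. By Lemma~\ref{lem:chain}, some $u\in[0,1]$ has $|a(u)|\ge10\epsilon$. If $Y<1$, keep only the binary part of the tree, so that $D=d$, and give it the perfect transfer couplings. These are at most $8d$, so~\eqref{eq:treenorm} still holds, and $u=1$ gives $|a(u)|=1\ge10\epsilon$. In both cases
\[
m:=n_{D-1}\ge2^{d-1}Y=\widetilde\Omega(T^p\Gamma_p(\epsilon)).
\]

For $z\in\{\pm1\}^{V_{D-1}}$, obtain $A$ from $uA_0$ by multiplying the edges from each $v\in V_{D-1}$ to its children by $z_v$. This is a conjugation by a diagonal sign matrix. So the component of $e^{iA}\chi_0$ along the uniform unit vector on the children of $v$ is $z_va(u)/\sqrt m$. Given a valid output $\widehat\psi$, round each such component to the nearer of its two possible values. Every wrong sign contributes at least $|a(u)|^2/m$ to the squared error, so at most $m/100$ signs are wrong.

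It remains to count dimensions, as in~\cite{FGG}. After $\mu$ sign queries, the final states for all $z$ lie in a common subspace of dimension at most $\sum_{j\le\mu}\binom mj$. Let $P$ project onto this subspace, and let $\{\mathsf M_y\}$ be the measurement that produces the rounded string. On every input, outcome $y$ has probability at most $\mathrm{Tr}(\mathsf M_yP)$. For uniformly random $z$, the success probability is therefore at most
\[
2^{-m}\sum_{j\le m/100}\binom mj\ \sum_{j\le\mu}\binom mj .
\]
This is at most $1/2$ if $\mu\le m/100$. Hence $\Omega(m)$ row queries are needed.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{th:lower}(b)]
Suppose first that $\ln T/\ln(1/\epsilon)\to0$. Take $\eta=T^p\sqrt\epsilon=\epsilon^{1/2-o(1)}$ and $\Lambda=b^2$ in Lemma~\ref{lem:choice}. Both $\ln b$ and $\ln L$ are $o(\sqrt{\ln b\ln(1/\epsilon)})$. So~\eqref{eq:GammaE} gives $Y=E_p(\sqrt\epsilon)^{1-o(1)}$, and the lemma applies eventually. The number of leaves, $m=n_D$, satisfies
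\[
(T^pE_p(\sqrt\epsilon))^{1-o(1)}\le m\le T^pb^{2k}.
\]
Put $w=e^{-\gamma}/m$. The lemma gives $w\Pi\ge10\sqrt\epsilon$. By Lemma~\ref{lem:chain}, choose $u\in[0,1]$ with $|h(u)|\ge\Pi^2e^{-\gamma}$.

Let $Z$ be the diagonal matrix with unknown signs $z_v$ on the leaves and zeros elsewhere, and let $A=u(A_0+wZ)$. Its rows have at most $s$ non-zero entries, and $\norm A_p\le T$ by~\eqref{eq:treenorm}. We have $Ze^{ivA_0}\chi_0=a(v)Z\chi_D$ and $a(-v)=\overline{a(v)}$. Two applications of Duhamel's formula therefore give
\[
\ip{\chi_0}{e^{iA}\chi_0}=\ip{\chi_0}{e^{iuA_0}\chi_0}+\frac{iw\,h(u)}m\sum_{v\in V_D}z_v+\mathcal R,
\]
where
\[
\mathcal R=-w^2\iint_{0\le v_1\le v_2\le u}\ip{Ze^{-i(u-v_2)A_0}\chi_0}{e^{i(v_2-v_1)(A_0+wZ)}Ze^{iv_1A_0}\chi_0}\,dv_1\,dv_2 .
\]
By Lemma~\ref{lem:chain}, $|\mathcal R|\le w^2\Pi^2/2$. The first term does not depend on $z$. Distinct values of the second term differ by at least $2w|h(u)|/m\ge2w^2\Pi^2$, whereas $|\mathcal R|+\epsilon<w^2\Pi^2$. An $\epsilon$-approximation of the amplitude thus determines $\sum_vz_v$, and hence the parity of $z$. This takes $\Omega(m)$ queries, classical or quantum.

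For general $T$, put $\kappa=(\ln b/\ln(1/\epsilon))^{1/4}$, which tends to zero. The preceding argument covers $\ln T\le\kappa\ln(1/\epsilon)$. In the remaining range, $T\to\infty$ and $\sqrt{\ln b\ln(1/\epsilon)}\le\kappa\ln T$. So $E_p(\sqrt\epsilon)=T^{o(1)}$, and it suffices to prove a randomized lower bound of $T^{p-o(1)}$.

Fix $r\ge2$ and write the Forrelation circuit as $U_D\cdots U_1$, now with $D=O(r\log N')$. Each $U_j$ is a one-qubit Hadamard gate or a diagonal sign matrix. We insert identities so that no two Hadamard gates are consecutive. Define
\[
A=\frac\pi2\sum_{j=1}^D\sqrt{j(D+1-j)}\,\big(|j\rangle\langle j-1|\otimes U_j+|j-1\rangle\langle j|\otimes U_j^*\big).
\]
Each row has at most three non-zero entries, whose moduli do not depend on the signs. The unitary $\sum_j|j\rangle\langle j|\otimes U_j\cdots U_1$ conjugates $J'\otimes I$ to $A$. Therefore
\[
\langle D,0|e^{iA}|0,0\rangle=i^D\Phi,\qquad\norm A_p\le\tfrac\pi2D\big((D+1)N'\big)^{1/p}.
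\]
The norm is at most $T$ for some $N'=T^{p-o(1)}$. Once $\epsilon<2^{-5r-2}$, approximating this amplitude solves Forrelation, so it takes $T^{p(1-1/r)-o(1)}$ queries. Since $r$ is arbitrary, the claim follows.
\end{proof}

\section{Application to density matrix simulation}\label{sec:density}

In sample-based Hamiltonian simulation~\cite{LMR}, the generator of the evolution is a density matrix $\rho$. The classical algorithm of~\cite{RWC} for this task has stated running time $O(st^2\epsilon^{-2}\log^2(1/\delta))$, and needs marginals of the diagonal of $\rho$. Since $\norm\rho_F\le1$, Theorem~\ref{th:random} gives time $\tO(q+st^2/\epsilon^2)$ for $t\ge1$ without those marginals. Positivity also allows us to use Algorithm~\ref{alg:shells} with $p=1$.

\begin{theorem}[Simulation of row-computable density matrices]
Let $\rho$ be a row-computable density matrix, let $t\ge1$, and let $\psi$ have $q$ non-zero entries. Any amplitude of $e^{i\rho t}\psi$ can be computed deterministically to error $\epsilon$ with
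\[
m=\tO\Big((q+s^{3/2}t)\,e^{\sqrt{\ln(s-1)\ln(1/\epsilon)}}\Big)
\]
row queries, in time $\tO(stm)$.
\end{theorem}
\begin{proof}
Positivity gives $|\rho_{ij}|\le(\rho_{ii}+\rho_{jj})/2$. Summing over the non-zero entries yields $\sum_i\norm{\rho_{i,:}}\le s\,\mathrm{Tr}\rho=s$. So Lemma~\ref{lem:size} applies to $A=t\rho$ with $p=1$ and $T=st$. Let $S_0$ be the union of the supports of $\psi$ and $\phi$, and let $k=\lceil\sqrt{\ln(1/\epsilon)/\ln b}\,\rceil$. Then $b^{k-1}$ and $\Gamma_{1,k}(\sqrt\epsilon/2)$ are both $O(E_1(\sqrt\epsilon))$, so Algorithm~\ref{alg:shells} on $(S_0,k,\sqrt\epsilon/2)$ makes the stated number of queries. By Lemma~\ref{lem:leak}, replacing $A$ by its compression $B$ changes the amplitude by at most $\epsilon/4$. Since $\norm B\le t$, we can compute $e^{iB}\psi$ to error $\epsilon/2$ with $\lceil t\rceil$ Taylor steps of order $O(L)$, at cost $O(sm)$ per matrix-vector product.
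\end{proof}

\end{document}
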